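# Centralized Control of Shuffled Copies of a Finite-Action Stochastic Team: Exact Limit, Sharp Threshold, and Static Reducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transformation that makes the information structure of a stochastic dynamic team classical while keeping its dynamics and cost. One controller operates $m$ copies of the team. It sees every measurement and selects every action, but it is not told which agents belong to the same copy. For finite-horizon sequential teams with finite action sets, standard Borel measurement spaces and bounded measurable costs, we prove three results. First, the optimal cost of this controller increases with $m$ to the optimal cost of the team under a canonical information structure, the least pooling of the agents' records that removes singular dependence among them. Second, the transformation is asymptotically lossless, for the team and for its extensions by a final guessing stage, if and only if the team has a policy-independent reduction to independent agents. Third, for any fixed number of agents, we bound the loss at finite $m$ by the tail of an explicit likelihood-ratio statistic, and we prove a matching lower bound for the extended team. The bounds do not involve the sizes of the measurement spaces. They give a phase transition in $\log m$, which occurs at a multivariate mutual information for memoryless measurements and at the Shannon capacity for signaling over a discrete memoryless channel.

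## 1. Introduction

In a stochastic team, several decision makers (DMs) minimize one expected cost on the basis of different data. The difficulty of the problem depends on its information structure [1]. If each DM knows all that its predecessors knew, the structure is classical and dynamic programming applies. Nonclassical structures can be hard even with two DMs [2]. Much of the theory therefore seeks transformations to equivalent problems that are better understood.

Two such transformations make a dynamic team static. Ho and Chu [3] remove the effect of earlier actions from the measurements of a partially nested team. Witsenhausen [4] changes the probability measure so that the measurements become independent. Sanjari, Başar and Yüksel [5] call these reductions policy-dependent and policy-independent, and study which optimality concepts each preserves. They also formulate agent-wise reductions, under which agents keep their memories and become independent of one another. The change of measure underlies results on existence, approximation and dynamic programming [6, 7, 8]; see also [9]. Its absolute continuity hypothesis enters those results as a sufficient condition, and the reduced problem is still decentralized.

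In this paper, we show that this hypothesis decides the success of a transformation whose definition involves no change of measure. Take $m$ copies of a team and give all measurements and all decisions to one controller. Withhold only the *matching*, that is, which agents are teammates. The resulting problem is classical. The controller can imitate any decentralized policy. It can also adapt to the entire sample, estimate the matching, and act so as to reveal it. We determine what these additional abilities are worth.

The standard form [10, 8] and the common information approach [11] also lead to centralized problems, but the actions in those problems are functions. Our controller selects ordinary actions. Mean-field comparisons of centralized and decentralized control, such as [12, 13], concern many weakly interacting agents. Here the team is fixed and the interaction within a copy is arbitrary.

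The closest earlier result concerns static teams with independent measurements. In that case the data say nothing about the matching, and the convergence studied here is the subsampling theorem for free games of Aaronson, Impagliazzo and Moshkovitz [14], which builds on work on dense constraint satisfaction [15]. Inference from unmatched correlated samples, without control, is the broken sample problem [16, 17]. For two samples, mutual information is known to govern recovery of the matching [18]. We need a stronger conclusion than failure of recovery: the controller must gain nothing for any cost, even though its actions generate the data.

Our proof uses conditioning on a subsample to reduce correlations [19, 20], Marton's coupling [21], and an entropy bound of the contrastive type [22]. Its main step is Lemma A.3. A controller cannot learn about the matching from its own choice of actions, and we show that this forces those actions to be nearly decentralized.

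**Contributions.** Throughout, the horizon and the action sets are finite and costs take values in $[0,1]$. No continuity or convexity is assumed.

(i) We identify the limit as $m\to\infty$ for every such team, including teams with singular measurement laws. Convergence is monotone and uniform over costs (Theorem 3.2).

(ii) We bound the loss at finite $m$ in terms of the likelihood ratios of subgroups of agents. After a guessing stage is appended, a matching lower bound holds for every information structure (Theorem 4.1). This gives exact critical exponents for the number of copies (Corollary 4.2).

(iii) We show that the loss vanishes for all these extensions if and only if an agent-wise independent reduction exists (Theorem 5.1). A Ho–Chu reduction does not suffice (Example 2).

Section 2 introduces the model and the transformation. Sections 3, 4 and 5 contain the three results, and Section 6 concludes. The main estimate is proved in the Appendix.

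## 2. Information Structures and Reductions of Dynamic Teams

We write $[n]=\{1,\dots,n\}$. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, in nats. Total variation distance is $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$. The constant $C_N$ depends only on $N$ and may change between occurrences.

### 2.1. Sequential Teams

There are $N\ge2$ agents and $T$ steps. At step $t$, DM$^t$, which belongs to agent $i(t)$, receives a measurement $y_t$ in a standard Borel space and selects $u_t$ in a finite set $\mathbb U_t$. Put
$$h_t=(y_1,u_1,\dots,y_t,u_t),\qquad h_t^-=(h_{t-1},y_t),\qquad A=\sum_{t=1}^T\log|\mathbb U_t|.$$
The measurement $y_t$ is drawn from a Borel kernel $p_t(\cdot\mid h_{t-1})$.

The *record* $r_{t,i}$ consists of the entries of $h_t^-$ at the steps of agent $i$. The *complete record* $r_i$ consists of the corresponding entries of $h_T$. For a set $S$ of agents, let $r_{t,S}=(r_{t,i})_{i\in S}$. A policy $\gamma$ is a family of Borel kernels $\gamma_t(u_t\mid r_{t,i(t)})$. It induces a law $P^\gamma$ of $h_T$, which we also regard as a law of $(r_1,\dots,r_N)$.

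**Problem $(\mathcal P)$.** Given a Borel cost $c(h_T)\in[0,1]$, find $J(c)=\inf_\gamma\int c\,dP^\gamma$.

Hidden states and noises are covered by integrating them out, since their conditional law given the history does not depend on the policy. Taking one agent for each DM gives the sequential intrinsic model of [1].

Let $P^0$ be the law obtained with independent uniform actions. Every policy, even one that uses the entire history, satisfies
$$P^\gamma=\Big(e^A\prod_t\gamma_t\Big)P^0\le e^AP^0.\tag{2.1}$$

### 2.2. Independent Reductions

**Definition 2.1 (Independent reduction).** The team has an *independent reduction* if there are kernels $q_t$, each depending only on the earlier measurements and actions of agent $i(t)$, and a function $L(h_T)$ such that $P^\gamma=L\,Q^\gamma$ for every $\gamma$. Here $Q^\gamma$ is the law obtained by replacing each $p_t$ by $q_t$.

Under $Q^\gamma$ the complete records are independent. This is the agent-wise nested independent reduction of [5, Section 2.5], stated after hidden variables have been integrated out. With one DM per agent it is Witsenhausen's reduction to independent measurements.

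Call a finite measure on a product space *product-continuous* if it is absolutely continuous with respect to some product of probability measures. It is then absolutely continuous with respect to the product of its own marginals, because its density vanishes almost everywhere that a marginal density vanishes. The property is preserved by finite sums, restrictions and coordinatewise maps.

For a probability measure $\nu$ on a product of $N$ spaces and $S\subseteq[N]$, let $\ell_S^\nu$ be the density of the marginal $\nu_S$ with respect to $\bigotimes_{i\in S}\nu_i$. We set it to $\infty$ on a null set of this product that carries the singular part of $\nu_S$. Define
$$\rho^\nu=\max_{|S|\ge2}\,(\ell_S^\nu)^{1/(|S|-1)}.\tag{2.2}$$

For $\Lambda\ge1$, a subprobability measure is *$\Lambda$-bounded* if each $S$-marginal with $|S|\ge2$ is at most $\Lambda^{|S|-1}$ times some product of probability measures. The restriction of $\nu$ to $\{\rho^\nu\le\Lambda\}$ is $\Lambda$-bounded. Coordinatewise maps preserve $\Lambda$-boundedness.

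### 2.3. The Shuffled Problem

Consider $m$ copies of the team, with histories $h_t^1,\dots,h_t^m$. Given the past, their next measurements are independent, with laws $p_t(\cdot\mid h_{t-1}^k)$. At the start, nature draws independent uniform permutations $\pi_1,\dots,\pi_N$ of $[m]$. Agent $i$ of copy $k$ carries the label $\pi_i(k)$ throughout.

**Problem $(\mathcal P^m)$.** A single controller with perfect recall and private randomization does not observe the permutations. At step $t$ it receives the $m$ measurements, listed by the labels of agent $i(t)$, and returns one action for each label. Find the infimum $V_m(c)$ of $E[\frac1m\sum_kc(h_T^k)]$.

Call a law of $h_T^{1:m}$ *blind* if it is generated by the above measurement kernels and by joint action kernels $\kappa_t$ with the following property: as a function of $h_t^{1:m}$, the probability $\kappa_t$ is unchanged when the records of any one agent are permuted across copies. The action $u_t^k$ moves with the record of agent $i(t)$.

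**Lemma 2.2.** *Every controller induces a blind law. Moreover, $V_m(c)\le V_{m+1}(c)\le J(c)$.*

*Proof.* Let $\phi_t(h_t^{1:m})$ be the probability that the controller returns the listed actions when presented with the listed measurements, averaged over the labels and its private randomness. Since the labels are uniform, $\phi_t$ has the stated invariance. Also $\sum_{u_t^{1:m}}\phi_t=\phi_{t-1}$. Take $\kappa_t=\phi_t/\phi_{t-1}$, and take it uniform where $\phi_{t-1}=0$.

A blind law is exchangeable, so all copies have the same expected cost. A controller of $m$ copies can simulate one more copy and insert its agents at random labels. This gives the first inequality. Applying a policy $\gamma$ separately to each labelled record gives the second. ∎

Under a blind law, the density of $h_t^{1:m}$ with respect to its law under $(P^0)^{\otimes m}$ is a constant times $\prod_{s\le t}\kappa_s$. It depends only on the $N$ multisets of records, one for each agent.

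*Question 1.* What is the limit of $V_m$? When does it equal $J$, and how many copies are needed?

### 2.4. Pooling and the Singular Closure

A *pooling rule* $\mathcal S$ assigns to each $h_t^-$, in a Borel way, an ordered partition $(S_{t,1},\dots,S_{t,N})$ of the agents with $i(t)\in S_{t,1}$. Empty parts are allowed. Put
$$x_{t,j}=(S_{t,j},r_{t,S_{t,j}}),\qquad x_t=(x_{t,1},\dots,x_{t,N}).$$
Thus $x_t$ and $h_t^-$ determine each other. An *$\mathcal S$-policy* consists of kernels $\gamma_t(u_t\mid x_{t,1})$, and $J^{\mathcal S}(c)$ is the optimal cost over these policies. Fixed singleton parts give back $(\mathcal P)$. A rule is *reducing* if the law of $x_t$ under $P^0$ is product-continuous for each $t$.

Let $P_{t,S}$ be the law of $r_{t,S}$ under $P^0$. For $|S|\ge2$, put
$$R_{t,S}=\sum_\Pi\ \bigotimes_{B\in\Pi}P_{t,B},$$
where $\Pi$ ranges over the partitions of $S$ into at least two nonempty blocks. By Lebesgue decomposition, there is an $R_{t,S}$-null Borel set $E_{t,S}$ outside which $P_{t,S}\ll R_{t,S}$. We say that $S$ is *linked* at step $t$ if $r_{t,S}\in E_{t,S}$.

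**Definition 2.3 (Singular closure).** Join two agents if some linked set contains both. Let $\mathcal C_t$ be the connected component of $i(t)$. The *singular closure* is the pooling rule $(\mathcal C_t,[N]\setminus\mathcal C_t,\emptyset,\dots,\emptyset)$. Its optimal cost is denoted by $\bar J(c)$.

Different choices of $E_{t,S}$ agree $P^0$-almost surely. By (2.1), they give the same $\bar J$.

## 3. Optimal Costs under Shuffling

The following estimate is the basis of all our results. For $m\ge2$ and $\Lambda\ge1$, write
$$\varepsilon(m,\Lambda)=C_N\,T\,(1+A)^{1/4}(\log m)^{1/2}\,(\Lambda/m)^{1/16},$$
with $C_N$ sufficiently large.

**Theorem 3.1.** *Let $\mathcal S$ be a pooling rule, $\Lambda\ge1$ and $\theta\ge0$. Suppose that for every $\mathcal S$-policy $\gamma$ there is a measure $P'\le P^\gamma$ of mass at least $1-\theta$ under which the law of each $x_t$ is $\Lambda$-bounded. Then, for all $m\ge2$ and all costs $c$,*
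$$V_m(c)\ge J^{\mathcal S}(c)-\theta-\varepsilon(m,\Lambda).$$

*Proof.* See the Appendix. ∎

**Theorem 3.2.** *Consider any team as in Section 2.1.*

*(i) The singular closure is reducing. Every reducing rule satisfies $\mathcal C_t\subseteq S_{t,1}$, $P^0$-almost surely, for each $t$.*

*(ii) $V_m(c)$ increases to $\bar J(c)$ as $m\to\infty$, uniformly over Borel costs with values in $[0,1]$.*

*Proof.* (i) Fix $t$ and $C\subseteq[N]$. Say that a set of agents *crosses* if it meets both $C$ and its complement. Let $F_S$ be the set of values of $r_{t,S}$ for which no linked subset of $S$ crosses. We claim that $1_{F_S}P_{t,S}$ is product-continuous as a measure on the two factors $(r_{t,S\cap C},r_{t,S\setminus C})$.

We use induction on $|S|$. The claim is trivial if $S$ does not cross. Otherwise $F_S$ is disjoint from $E_{t,S}$ and is contained in $\prod_{B\in\Pi}F_B$ for each partition $\Pi$. Hence
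$$1_{F_S}P_{t,S}\ll\sum_\Pi\ \bigotimes_{B\in\Pi}1_{F_B}P_{t,B}.$$
Each term is product-continuous across the cut by the induction hypothesis, which proves the claim. On $\{\mathcal C_t=C\}$ no linked set crosses. Taking $S=[N]$ and summing over $C$ shows that the closure is reducing.

Now take any reducing rule, restrict $P^0$ to $\{S_{t,1}=C\}$, and let $S$ cross. The restricted law of $(r_{t,S\cap C},r_{t,S\setminus C})$ is product-continuous. It is therefore absolutely continuous with respect to $P_{t,S\cap C}\otimes P_{t,S\setminus C}$, and gives no mass to $E_{t,S}$. Thus no linked set crosses, and $\mathcal C_t\subseteq C$ almost surely on this event.

(ii) In the shuffled system, choose one record for each agent in $S$. If these records come from at least two copies, their joint law under $(P^0)^{\otimes m}$ is a term of $R_{t,S}$. Almost surely, no such mixed tuple lies in $E_{t,S}$. By absolute continuity, the same holds under every controller.

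By testing all tuples of labelled records, the controller thus finds exactly the linked sets of all copies. For each label of agent $i(t)$ it recovers $(\mathcal C_t,r_{t,\mathcal C_t})$. It can therefore run any policy of the closure independently on the copies, so $V_m\le\bar J$.

Conversely, by (i), the law of $x_t$ under $P^0$ has a finite density $f_t$ with respect to a product probability measure. Given a policy $\gamma$ of the closure and $b\ge1$, let $P'$ be the restriction of $P^\gamma$ to $\{\max_tf_t(x_t)\le b\}$. By (2.1), Theorem 3.1 applies with
$$\Lambda=e^Ab,\qquad\theta=e^AP^0\big(\max_tf_t(x_t)>b\big).$$
Let $m\to\infty$ and then $b\to\infty$. ∎

In the next two examples each DM is a separate agent.

**Example 1.** Let $y_1,y_2$ be independent and uniform on $\mathbb R/\mathbb Z$. Let $y_3=y_1+y_2$ with probability $p$, and let $y_3$ be an independent uniform variable otherwise. No pair is linked. The triple is linked exactly when $y_3=y_1+y_2$. In the closure, DM$^3$ learns whether this event occurred and, if it did, learns the entire past.

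**Example 2.** Let $\omega_1,\omega_2,\omega_3$ be independent standard Gaussian variables, let $u_t\in\{-1,1\}$, and put
$$y_1=\omega_1,\qquad y_2=(\omega_1,\omega_2+u_1),\qquad y_3=(\omega_1,\omega_3+u_1).$$
This team is partially nested and has a Ho–Chu reduction. The shared variable $\omega_1$ links the agents that have observed it, so the closure is classical. For the cost $1\{u_3\ne\operatorname{sign}\omega_2\}$, we have $J=1/2$ and $V_m=0$ for every $m$.

## 4. The Number of Copies

Define the worst-case loss and the tail of (2.2) by
$$G_m=\sup_{0\le c\le1}\big(J(c)-V_m(c)\big),\qquad\tau(\Lambda)=\sup_\gamma P^\gamma\big(\rho^{P^\gamma}>\Lambda\big).$$
The second supremum is over the policies of $(\mathcal P)$, including randomized ones.

Recovering the matching is useless if teammates have nothing to learn from each other. For instance, two one-shot agents that observe the same atomless variable have $\tau\equiv1$ and $G_m=0$. For a converse we therefore give each agent one private symbol.

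The *$q$-extension* of the team has $N$ further steps. At step $T+i$, agent $i$ observes an independent uniform symbol $z_i\in[q]$ and selects $v_i\in[q]$. Let $G_m^q$ be its worst-case loss, so that $G_m^1=G_m$. The new steps apply a separate kernel to each complete record. They leave the likelihood ratios $\ell_S$, and hence $\tau$, unchanged.

**Theorem 4.1.** *For every team as in Section 2.1, and all $m\ge2$, $\Lambda\ge1$ and $q\ge1$:*

*(i) $G_m\le\tau(\Lambda)+\varepsilon(m,\Lambda)$. The same bound holds for $G_m^q$, with $T+N$ and $A+N\log q$ in place of $T$ and $A$.*

*(ii) $G_m^q\ge\tau(\Lambda)-C_N\,m/\Lambda-N^2/q$.*

*Proof.* (i) Apply Theorem 3.1 with singleton parts, taking $P'$ to be the restriction of $P^\gamma$ to $\{\rho^{P^\gamma}\le\Lambda\}$. Each $r_{t,i}$ is a function of $r_i$, so the hypothesis holds with $\theta=\tau(\Lambda)$.

(ii) We may assume $m\le\Lambda$. Let $c=0$ if $v_i=z_j$ for some $j<i$, and let $c=1$ otherwise. Under a decentralized policy $z_j$ is independent of $v_i$, so $J(c)\ge1-N^2/q$.

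Fix $\gamma$ and write $\ell_S=\ell_S^{P^\gamma}$. During the first $T$ steps the controller runs $\gamma$ independently on the copies. Call a tuple of complete records, indexed by $S$ with $|S|\ge2$, *marked* if
$$\ell_S>\Lambda^{|S|-1}\quad\text{and}\quad\ell_B\le\Lambda^{|B|-1}\ \text{ for all }B\subsetneq S\text{ with }|B|\ge2.$$
A copy with $\rho^{P^\gamma}>\Lambda$ contains a marked tuple.

Suppose a tuple comes from $b\ge2$ distinct copies, which partition $S$ into $B_1,\dots,B_b$. Its law is $\bigotimes_aP^\gamma_{B_a}$. By Markov's inequality under $\bigotimes_{i\in S}P^\gamma_i$, it is marked with probability at most
$$\Big(\prod_a\Lambda^{|B_a|-1}\Big)\Lambda^{1-|S|}=\Lambda^{1-b}.$$
At most $C_Nm^{b-1}$ such tuples contain a record of copy 1. The probability that any of these mixed tuples is marked is thus at most $C_Nm/\Lambda$.

At step $T+i$, for each record of agent $i$, the controller looks for a marked tuple containing this record and a record of some agent $j<i$. If it finds one, it announces the symbol attached to the latter record. Copy 1 then has cost zero with probability at least $P^\gamma(\rho^{P^\gamma}>\Lambda)-C_Nm/\Lambda$. Take the supremum over $\gamma$. ∎

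The error term in (i) is at most $\epsilon$ once
$$m\ge\Lambda\,(C_NT/\epsilon)^{16}(1+A)^4(\log m)^8.$$
By (ii), for large $q$ the loss is nearly $\tau(\Lambda)$ or more as long as $m$ is a small fraction of $\Lambda$. Hence the linear dependence on $\Lambda$ is sharp up to logarithmic factors. We have not optimized the other powers.

**Corollary 4.2.** *Consider teams indexed by $d$, with $N$ fixed and $T_d+A_d=e^{o(d)}$. Suppose that, for some $R^*\ge0$, $\tau_d(e^{dR})$ tends to $0$ for $R>R^*$ and to $1$ for $0<R<R^*$. Take $m=\lceil e^{dR}\rceil$ and $q=d$. If $R>R^*$, then $G_m\to0$ and $G_m^q\to0$. If $0<R<R^*$, then $G_m^q\to1$.*

*Proof.* Apply Theorem 4.1 with $\Lambda=e^{dR'}$, where $R'$ lies strictly between $R$ and $R^*$. ∎

In the next two examples we assume $T_d+A_d=e^{o(d)}$.

**Example 3 (Memoryless measurements).** Agent $i$ observes coordinate $i$ of $d$ independent samples of a finite-valued vector $(Y_1,\dots,Y_N)$. Actions affect only the cost. The ratios $\ell_S$ do not depend on the policy, and the law of large numbers gives
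$$R^*=\max_{|S|\ge2}\frac{\sum_{i\in S}H(Y_i)-H(Y_S)}{|S|-1}.$$
Expressions of this form are familiar from multiterminal secret key agreement [23, 24]. If each pair among three agents shares an independent fair bit, then $R^*=\frac32\log2$. This lies strictly between the mutual information of a pair and that of one agent with the other two.

**Example 4 (Signaling).** Agent 1 observes exogenous data and selects $d$ inputs to a finite memoryless channel $W$, without feedback. Agent 2 observes only the outputs, and its actions affect only the cost. Then $R^*$ is the capacity $\mathsf C$ of $W$.

Indeed, $\rho=W^d(y\mid u)/P^\gamma(y)$. The capacity-achieving output law $Q$ satisfies $D(W(\cdot\mid u)\|Q)\le\mathsf C$ for every input letter. By Chebyshev's inequality, $\log(W^d/Q^d)\le d(\mathsf C+\epsilon)$ with probability tending to one, uniformly in $\gamma$. Also $Q^d(y)/P^\gamma(y)>e^{d\epsilon}$ has probability at most $e^{-d\epsilon}$. This settles $R>\mathsf C$. Independent capacity-achieving inputs and the law of large numbers settle $R<\mathsf C$.

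## 5. A Characterization of Independent Reductions

**Theorem 5.1.** *For a team as in Section 2.1, the following are equivalent:*

*(a) The team has an independent reduction.*

*(b) For every policy $\gamma$, the law $P^\gamma$ is product-continuous, with a reference measure that may depend on $\gamma$.*

*(c) $\tau(\Lambda)\to0$ as $\Lambda\to\infty$.*

*(d) For every $q\ge1$, $G_m^q\to0$ as $m\to\infty$.*

*In particular, under (a), $V_m(c)$ increases to $J(c)$ uniformly in $c$.*

*Proof.* Since $Q^\gamma$ is a product measure, (a) implies (b).

Assume (b). Then $P^0=L\bigotimes_iP_i^0$ for some $L$. Disintegrate each $P^0_i$ along the steps of agent $i$. Its action kernels are uniform; call its measurement kernels $q_t$. Multiplying both sides by $e^A\prod_t\gamma_t$ gives $P^\gamma=LQ^\gamma$, which is (a).

Under (b), the law of each $q$-extension with uniform actions is also product-continuous. Almost surely no set is ever linked, so its closure pools nothing. Theorem 3.2 gives (d).

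Assume (d). In Theorem 4.1(ii), let $\Lambda$, $m$ and $q$ tend to infinity in that order. This gives (c). Finally, (c) implies that $\ell_{[N]}^{P^\gamma}<\infty$ holds $P^\gamma$-almost surely for each $\gamma$, which is (b). ∎

## 6. Conclusion

Hiding the matching among many copies of a finite-action sequential team produces a classical problem. In the limit, its controller can exploit singular dependence among the agents' records and nothing else. This gives an operational characterization of policy-independent reductions to independent agents, and the statistic (2.2) determines the number of copies required in the worst case.

The shuffled problem has a large hidden state, and we make no claim that it can be solved efficiently. Continuous action sets, infinite horizons and the optimal rate of convergence for a fixed team are not treated here.

## Appendix

For a law $\mathbf M$ on several copies, $\mathbf M_{[n]}$ denotes its marginal on the first $n$ of them. We use the chain rule for relative entropy, Pinsker's inequality, and the inequality
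$$D\Big(\nu\,\Big\|\,\bigotimes_k\alpha_k\Big)\ge\sum_kD(\nu_k\|\alpha_k).\tag{A.1}$$

### A.1. Conditioning on a Few Copies

**Lemma A.1.** *Let $\mathbf P$ be blind on $m$ copies. Let $\mathbf M$ be exchangeable with one-copy marginal $\mu$, and suppose $D(\mathbf M\|\mathbf P)\le m\delta$. Then*
$$\sum_tE_\mu D\big(\mu(dy_t\mid h_{t-1})\,\|\,p_t(dy_t\mid h_{t-1})\big)\le\delta,\qquad D(\mu\|P^0)\le\delta+A.$$

*Proof.* Expand $D(\mathbf M\|\mathbf P)$ by the chain rule and discard the action terms. Apply (A.1) to each measurement term. By convexity, the term of copy $k$ does not increase when we condition on $h_{t-1}^k$ instead of $h_{t-1}^{1:m}$. Exchangeability gives the first bound. In the chain rule for $D(\mu\|P^0)$, the action term at step $t$ is at most $\log|\mathbb U_t|$. This gives the second. ∎

**Lemma A.2.** *Let $\mathbf P$ be blind on $m$ copies, and let $K,n$ be positive integers with $Kn\le m/2$. There is $s\in\{0,n,\dots,(K-1)n\}$ with the following property. Given $\sigma=h_T^{1:s}$, the law $\mathbf M_\sigma$ of the remaining copies is exchangeable, with one-copy marginal $\mu_\sigma$. There are blind laws $\mathbf P_\sigma$ on $m-s$ copies and measurable $\delta_\sigma,\eta_\sigma\ge0$ such that*
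$$D(\mathbf M_\sigma\|\mathbf P_\sigma)\le(m-s)\delta_\sigma,\qquad D\big((\mathbf M_\sigma)_{[n]}\|\mu_\sigma^{\otimes n}\big)\le n\eta_\sigma,$$
$$E\delta_\sigma\le2KnA/m,\qquad E\eta_\sigma\le2A/K.$$

*Proof.* First take any $s\le m/2$. Factor $\kappa_t=\kappa_t'\kappa_t''$, where $\kappa_t'$ is the probability of the actions of the first $s$ copies and $\kappa_t''$ is the conditional probability of the other actions. Take $\kappa_t''$ uniform where $\kappa_t'=0$.

For fixed $\sigma$, both factors are invariant under permuting any agent's records among the remaining copies. The kernels $\kappa_t''$ therefore define a blind law $\mathbf P_\sigma$. Put $z(\sigma)=\int\prod_t\kappa_t'\,d\mathbf P_\sigma$. Then $\sigma$ has law $e^{sA}z\,(P^0)^{\otimes s}$, and
$$\mathbf M_\sigma=\frac{\prod_t\kappa_t'}{z(\sigma)}\,\mathbf P_\sigma.$$
This law is exchangeable, and $D(\mathbf M_\sigma\|\mathbf P_\sigma)\le\log(1/z(\sigma))$. Define $(m-s)\delta_\sigma$ to be the right side. Since $E[1/z]\le e^{sA}$, Jensen's inequality gives $E\delta_\sigma\le sA/(m-s)\le A$.

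Let $f(s)=I(h_T^m;h_T^{1:s})$. By Lemma A.1,
$$f(s)\le E\,D(\mu_\sigma\|P^0)\le2A.$$
Hence some $s\in\{0,n,\dots,(K-1)n\}$ satisfies $f(s+n)-f(s)\le2A/K$. For this $s$, let $\eta_\sigma$ be the mutual information between $h_T^m$ and $h_T^{s+1:s+n}$ under $\mathbf M_\sigma$. Its mean is $f(s+n)-f(s)$.

Finally, $D((\mathbf M_\sigma)_{[n]}\|\mu_\sigma^{\otimes n})$ is the sum of the mutual informations between each of $n$ copies and its predecessors. By exchangeability, each term is at most $\eta_\sigma$. ∎

### A.2. Actions Chosen without Knowledge of the Matching

Let $Z^k=(X^k,U^k)$ for $k\in[m]$. Here $X^k=(X_1^k,\dots,X_N^k)$ takes values in a product of standard Borel spaces, and $U^k$ takes values in a finite set. Let $\mathbf P^0$ make the $Z^k$ i.i.d., with $U^k$ independent of $X^k$. Let $\mathbf P=\phi\,\mathbf P^0$, where $\phi$ depends only on the multisets
$$\{(X_1^k,U^k)\}_k,\quad\{X_2^k\}_k,\quad\dots,\quad\{X_N^k\}_k.$$

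**Lemma A.3.** *Let $\Lambda\ge1$ and $4\Lambda\le n\le m$. Let $\mathbf M$ be exchangeable with one-copy marginal $\mu$, and suppose*
$$D(\mathbf M\|\mathbf P)\le m\delta,\qquad D(\mathbf M_{[n]}\|\mu^{\otimes n})\le n\eta.$$
*If $\lambda\le\mu_X$ is $\Lambda$-bounded, there is a kernel $\gamma(u\mid x_1)$ such that*
$$\int\|\mu(\cdot\mid x)-\gamma(\cdot\mid x_1)\|\,\lambda(dx)\le C_N\Big(\delta+\eta+\sqrt\eta\,\log n+\sqrt{\Lambda/n}\Big)^{1/2}.\tag{A.2}$$

*Proof.* We compare the information about a hidden matching carried by the data with and without the actions.

*Step 1: Reduction to $\lambda=\mu_X$.* Write $\lambda=w\mu_X$ with $0\le w\le1$. Under each of the three laws, keep copy $k$ unchanged with probability $w(X^k)$, using independent coins. Otherwise replace $X^k$ by $((\dagger,X^k),*,\dots,*)$, where $\dagger$ and $*$ are new symbols.

The old multisets can be read from the new ones. Thus all assumptions on $\mathbf P^0$, $\mathbf P$ and $\mathbf M$ persist. The new law of $X$ is $\lambda$ plus a measure bounded by a product probability measure $\bigotimes_i\beta_i$. If $|S|=r\ge2$ and $\lambda_S\le\Lambda^{r-1}\bigotimes_{i\in S}\alpha_i$, its $S$-marginal is at most
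$$2^r\Lambda^{r-1}\bigotimes_{i\in S}\frac{\alpha_i+\beta_i}2.$$
The new law is therefore $4\Lambda$-bounded. On unchanged copies, the conditional law of $U$ given $X$ is the old one.

It now suffices to assume that $\mu_X$ is $4\Lambda$-bounded, to take $\gamma(u\mid x_1)=\mu(u\mid x_1)$, and to bound
$$\Delta=E_\mu\|\mu(\cdot\mid X)-\gamma(\cdot\mid X_1)\|.$$
Write $\mu_i$ for the law of $X_i$, and put $\ell_S=\ell_S^{\mu_X}$ and $\ell=\ell_{[N]}$. The total correlation $\Theta=E_\mu\log\ell$ is finite, since it is at most $(N-1)\log(4\Lambda)$.

*Step 2: The actions reveal little about the matching.* Form $\lfloor m/n\rfloor\ge m/(2n)$ disjoint groups of $n$ copies. In group $a$, leave the first coordinates in order and shuffle each other coordinate by an independent uniform permutation. Denote these $N-1$ permutations by $\pi^a$, the resulting array of $X$-values by $\mathcal D^a$, and the list of actions by $\mathcal U^a$. Let $\mathcal G$ be generated by all $(\mathcal D^a,\mathcal U^a)$ and the leftover copies.

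Under $\mathbf P^0$, given $\mathcal G$, the $\pi^a$ are independent, and the law $\xi(\cdot\mid\mathcal D^a)$ of $\pi^a$ depends only on $\mathcal D^a$. The same holds under $\mathbf P$, because $\phi$ is $\mathcal G$-measurable. The chain rule and (A.1) give
$$m\delta\ge\sum_aE_{\mathbf M}D\big(\mathbf M(\pi^a\in\cdot\mid\mathcal G)\,\|\,\xi(\cdot\mid\mathcal D^a)\big)\ge\sum_aI_{\mathbf M}(\pi^a;\mathcal U^a\mid\mathcal D^a).$$
From now on we work with the first group under $\mathbf M$ and omit the group index. By exchangeability,
$$I(\pi;\mathcal U\mid\mathcal D)\le2n\delta.\tag{A.3}$$

The measure $(\bigotimes_i\mu_i)^{\otimes n}$ is invariant under the shuffling. Using it as a reference law for $\mathcal D$ gives
$$I(\pi;\mathcal D)\le D\Big(\operatorname{Law}(X^{1:n})\,\Big\|\,\big(\textstyle\bigotimes_i\mu_i\big)^{\otimes n}\Big)\le n\Theta+n\eta.\tag{A.4}$$

*Step 3: Scores for guessing the matching.* Put
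$$f(x,u)=1\{\mu(u\mid x)>\gamma(u\mid x_1)\},\qquad g(x,u)=f(x,u)-\sum_v\gamma(v\mid x_1)f(x,v).$$
Then $|g|\le1$, $E_\mu g=\Delta$, and $g(x,\cdot)$ has mean zero under $\gamma(\cdot\mid x_1)$. For $j\in[n]$, define
$$\chi_j=\prod_{|S|\ge2}\big(1+2j^{1-|S|}\ell_S\big),\qquad\psi_j=\frac{\ell}{\chi_j}\Big(1+\frac\Delta2g\Big).$$
Let $\hat Z^1,\dots,\hat Z^n$ be i.i.d. with law $\mu$, and set
$$\Sigma_j=\sum_{k_2,\dots,k_N\in[j]}\psi_j\big(\hat X_1^j,\hat X_2^{k_2},\dots,\hat X_N^{k_N},\hat U^j\big).$$

Equal entries of $(j,k_2,\dots,k_N)$ define a partition $\Pi$ of $[N]$. At most $j^{|\Pi|-1}$ terms have partition $\Pi$. In each of them, the $x$-argument has density $\prod_{S\in\Pi}\ell_S$ with respect to $\bigotimes_i\mu_i$, where $\ell_S=1$ for singletons.

For the partition $\Pi_0$ into singletons, the factor $1+\Delta g/2$ averages to one given the $x$-argument. For the other partitions we bound it by two. Therefore
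$$E\Sigma_j\le j^{N-1}E_\mu\Big[\frac1{\chi_j}\Big(1+2\sum_{\Pi\ne\Pi_0}\prod_{S\in\Pi}j^{1-|S|}\ell_S\Big)\Big]\le j^{N-1}.\tag{A.5}$$
The last inequality follows by expanding the product defining $\chi_j$.

Next let $|S|=r\ge2$. With respect to some product probability measure, $\mu_S$ has density at most $(4\Lambda)^{r-1}$. Its marginal densities $b_i$ satisfy $E_\mu[1/b_i]\le1$. Since $\ell_S\le(4\Lambda)^{r-1}/\prod_ib_i$ almost surely, Hölder's inequality gives
$$E_\mu\ell_S^{1/r}\le(4\Lambda)^{(r-1)/r}.$$
We have $\log(1+x)\le rx^{1/r}$ and $\sum_{j\le n}j^{-(r-1)/r}\le rn^{1/r}$. Together with $4\Lambda\le n$, these bounds give $\sum_jE_\mu\log\chi_j\le C_Nn\sqrt{\Lambda/n}$.

Finally, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
$$\sum_jE_\mu\log\psi_j\ge n\Big(\Theta+\frac{\Delta^2}4-C_N\sqrt{\Lambda/n}\Big).\tag{A.6}$$

*Step 4: Guessing the matching.* Following Marton [21], couple $Z^{1:n}$ and $\hat Z^{1:n}$ successively, using at each step a maximal coupling of the conditional law of $Z^j$ with $\mu$. Do this independently of $\pi$. Let $B=\{j:Z^j\ne\hat Z^j\}$. Pinsker's inequality, Jensen's inequality and the chain rule give $E|B|\le n\sqrt{\eta/2}$.

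Let $W$ specify $B$ and, for each $j\in B$, the $N-1$ shuffled positions of copy $j$. The weights $n^{-N|B|}$, summed over all values of $W$, total at most $(1+1/n)^n\le e$. Hence
$$H(W)\le1+Nn\sqrt{\eta/2}\,\log n.\tag{A.7}$$

Given $(\mathcal D,\mathcal U,W)$, guess the rest of $\pi$ as follows. Visit the indices $j\notin B$ in decreasing order. Complete $(X_1^j,U^j)$ with one unused position from each shuffled list, choosing the completion with probability proportional to $\psi_j$. Positions specified by $W$ count as used. If all scores vanish, choose arbitrarily.

Suppose the earlier guesses were correct. The available positions then belong to copies in $[j]\setminus B$, where the two samples agree. The next guess is thus correct with probability at least $\psi_j(\hat Z^j)/\Sigma_j$. This ratio lies in $(0,1]$ almost surely for every $j\in[n]$. So the entire guess is correct with probability at least $\prod_{j=1}^n\psi_j(\hat Z^j)/\Sigma_j$.

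Entropy is at most cross entropy. By Jensen's inequality and (A.5),
$$H(\pi\mid\mathcal D,\mathcal U,W)\le(N-1)\log n!-\sum_jE_\mu\log\psi_j.$$
Since $H(\pi)=(N-1)\log n!$, it follows that
$$I(\pi;\mathcal D,\mathcal U)\ge\sum_jE_\mu\log\psi_j-H(W).$$
By (A.3) and (A.4), the left side is at most $n(\Theta+\eta+2\delta)$. Insert (A.6) and (A.7). The term $\Theta$ cancels, leaving
$$\frac{\Delta^2}4\le2\delta+\eta+N\sqrt{\eta/2}\,\log n+\frac1n+C_N\sqrt{\Lambda/n}.$$
This proves (A.2). ∎

### A.3. Proof of Theorem 3.1

*Step 1: Parameters.* Put $K=\lfloor(m/(4\Lambda))^{1/4}\rfloor$. If $K<4(1+A)$, then $\varepsilon(m,\Lambda)\ge1$ for a suitable $C_N$, and there is nothing to prove. Otherwise let
$$\Lambda'=\Lambda K,\qquad n=\lceil\Lambda K^2\rceil.$$
Then $4\Lambda'\le n$, $\Lambda'/n\le1/K$ and $Kn\le m/(2K)$.

Take any controller and apply Lemma A.2 to its blind law. We obtain $E\delta_\sigma\le A/K$ and $E\eta_\sigma\le2A/K$. Fix $\sigma$ with $\delta_\sigma,\eta_\sigma$ finite, and write $\mu,\delta,\eta$ without the subscript.

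*Step 2: Truncation.* For an $\mathcal S$-policy $\gamma$, let $\nu_t$ be the law of $x_t$ under $P^\gamma$, and let $\mathcal E_t=\{\rho^{\nu_t}(x_t)>\Lambda'\}$. This set depends only on $\gamma_1,\dots,\gamma_{t-1}$. We claim that
$$P^\gamma\Big(\bigcup_t\mathcal E_t\Big)\le\theta+C_NTK^{-1/3}.\tag{A.8}$$

Take $P'$ from the hypothesis. Fix $t$ and $S$ with $|S|=r\ge2$, and put $b=K^{1/3}$. The law of $x_{t,S}$ under $P'$ is at most $\Lambda^{r-1}\bigotimes_{i\in S}\alpha_i$ for some probability measures $\alpha_i$.

By Hahn decomposition, choose $F_i$ such that $\nu_{t,i}\le\alpha_i/b$ on $F_i$ and $\alpha_i\le b\nu_{t,i}$ off $F_i$. Then $P'(x_{t,i}\in F_i)\le1/b$. Outside these $r$ events, the law of $x_{t,S}$ under $P'$ is at most $\Lambda^{r-1}b^r\bigotimes_{i\in S}\nu_{t,i}$. Markov's inequality gives
$$P'\big(\ell_S^{\nu_t}>(\Lambda')^{r-1}\big)\le\frac rb+b^{\,r-3(r-1)}\le\frac{r+1}b.$$
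Summing over $t$ and $S$, and adding the mass of $P^\gamma-P'$, proves (A.8).

*Step 3: Construction of a policy.* We construct $\gamma_t$ recursively, together with a subprobability measure $\lambda_t$ on histories $h_t$ that is bounded by the marginals of both $\mu$ and $P^\gamma$. Start with unit mass on the empty history. Given $\lambda_{t-1}$ and $\gamma_1,\dots,\gamma_{t-1}$, set
$$\lambda_t'(dh_t^-)=\lambda_{t-1}(dh_{t-1})\,\big[\mu(\cdot\mid h_{t-1})\wedge p_t(\cdot\mid h_{t-1})\big](dy_t),\qquad\lambda_t''=1_{\mathcal E_t^c}\lambda_t'.$$
Here $\wedge$ denotes the minimum of two measures. As a measure on $x_t$, $\lambda_t''$ is bounded by the marginal of $\mu$ and by $1_{\mathcal E_t^c}\nu_t$. In particular, it is $\Lambda'$-bounded.

Apply Lemma A.3 to the variables $(x_t^k,u_t^k)$ of the $m-s$ remaining copies under $\mathbf M_\sigma$ and $\mathbf P_\sigma$. The two entropy hypotheses follow by data processing. The density hypothesis holds because the multisets of parts determine the multiset of records of every agent, with $u_t$ attached to the record of agent $i(t)$. Let $\gamma_t(u_t\mid x_{t,1})$ be the kernel that the lemma gives for $\lambda_t''$, and put
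$$\lambda_t(dh_t^-,u_t)=\lambda_t''(dh_t^-)\,\big[\mu(u_t\mid h_t^-)\wedge\gamma_t(u_t\mid x_{t,1})\big].$$
Both required bounds on $\lambda_t$ hold.

*Step 4: The lost mass.* By Lemma A.1 and Pinsker's inequality, the measurement steps lose total mass at most $\sqrt{T\delta/2}$. Each action step loses at most the right side of (A.2), with $\Lambda'$ in place of $\Lambda$.

The measure $\lambda_t'$ is bounded by the marginal of $P^\gamma$ and gives no mass to $\mathcal E_1,\dots,\mathcal E_{t-1}$. The truncations therefore lose at most $P^\gamma(\bigcup_t\mathcal E_t)$ in total. By (A.8), the mass missing from $\lambda_T$ is at most
$$e_\sigma=\theta+C_NTK^{-1/3}+\sqrt{T\delta/2}+C_NT\big(\delta+\eta+\sqrt\eta\,\log m+K^{-1/2}\big)^{1/2}.$$
Since $0\le c\le1$,
$$\int c\,d\mu_\sigma\ge\int c\,d\lambda_T\ge\int c\,dP^\gamma-e_\sigma\ge J^{\mathcal S}(c)-e_\sigma.$$

The two ends of this inequality are measurable in $\sigma$, so no measurable choice of $\gamma$ is needed. The mean of the left side is the expected cost of the controller. By Jensen's inequality and Step 1,
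$$Ee_\sigma\le\theta+C_NT(\log m)^{1/2}\Big(\frac{1+A}K\Big)^{1/4}\le\theta+\varepsilon(m,\Lambda).$$
Taking the infimum over controllers completes the proof. ∎

## References

[1] H. S. Witsenhausen, The intrinsic model for discrete stochastic control: Some open problems, *Lecture Notes in Econom. and Math. Systems* 107, Springer, 1975.

[2] H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* 6 (1968).

[3] Y. C. Ho and K. C. Chu, Team decision theory and information structures in optimal control problems, Part I, *IEEE Trans. Automat. Control* 17 (1972).

[4] H. S. Witsenhausen, Equivalent stochastic control problems, *Math. Control Signals Systems* 1 (1988).

[5] S. Sanjari, T. Başar and S. Yüksel, Isomorphism properties of optimality and equilibrium solutions under equivalent information structure transformations I: Stochastic dynamic teams, arXiv preprint, 2021.

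[6] A. Gupta, S. Yüksel, T. Başar and C. Langbort, On the existence of optimal policies for a class of static and sequential dynamic teams, *SIAM J. Control Optim.* 53 (2015).

[7] N. Saldi, S. Yüksel and T. Linder, Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control, *IEEE Trans. Automat. Control* 62 (2017).

[8] S. Yüksel, A universal dynamic program and refined existence results for decentralized stochastic control, *SIAM J. Control Optim.* 58 (2020).

[9] I. Hogeboom-Burr and S. Yüksel, Sequential stochastic control (single or multi-agent) problems nearly admit change of measures with independent measurements, arXiv:2111.15120.

[10] H. S. Witsenhausen, A standard form for sequential stochastic control, *Math. Systems Theory* 7 (1973).

[11] A. Nayyar, A. Mahajan and D. Teneketzis, Decentralized stochastic control with partial history sharing: A common information approach, *IEEE Trans. Automat. Control* 58 (2013).

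[12] J. Jackson and D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, *Ann. Appl. Probab.* 35 (2025).

[13] C. S. Braun, S. Sanjari, N. Saldi, G. Blohm and S. Yüksel, Mean-field systems with heterogeneous subteams: Optimality of cluster-symmetric independent policies and equivalence with decentralized McKean–Vlasov control of cluster-representative agents, arXiv:2604.27380.

[14] S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, arXiv:1401.6848.

[15] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, Random sampling and approximation of MAX-CSPs, *J. Comput. System Sci.* 67 (2003).

[16] M. H. DeGroot, P. I. Feder and P. K. Goel, Matchmaking, *Ann. Math. Statist.* 42 (1971).

[17] S. Jiao, Y. Wu and J. Xu, The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions, arXiv:2503.14619.

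[18] F. Shirani, S. Garg and E. Erkip, A concentration of measure approach to database de-anonymization, *Proc. IEEE ISIT*, 2019.

[19] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. ACM–SIAM SODA*, 2012.

[20] F. G. S. L. Brandão and A. W. Harrow, Quantum de Finetti theorems under local measurements with applications, arXiv:1210.6367.

[21] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory* 32 (1986).

[22] A. van den Oord, Y. Li and O. Vinyals, Representation learning with contrastive predictive coding, arXiv:1807.03748.

[23] I. Csiszár and P. Narayan, Secrecy capacities for multiple terminals, *IEEE Trans. Inform. Theory* 50 (2004).

[24] C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced and T. Liu, Multivariate mutual information inspired by secret-key agreement, *Proc. IEEE* 103 (2015).
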